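# Learning Full-Rank Distance Metrics in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear time algorithms for semidefinite programming rely on a small trace or Frobenius norm of the solution. In metric learning this confines them to metrics of essentially constant rank. We remove this restriction for data with bounded features. Given $m$ labeled pairs of points in $[0,1]^n$, we find a Mahalanobis metric whose margin is within $\epsilon$ of the best among all those that give the cube diameter at most one, while reading $\tilde O(m\sqrt n/\epsilon+n^2/\epsilon^2)$ input entries. For $m\ge n\gg\log m$ and $\epsilon$ below a constant, we prove that the smaller of this bound and $mn$ is optimal up to logarithmic factors. If a factor $2/\pi$ in the margin may be lost, or if the metric is instead bounded in operator norm, the running time is $\tilde O((mn^{0.686}+n^{2.372})\,\mathrm{poly}(1/\epsilon))$. The exponent $0.686$ can be brought arbitrarily close to the optimal $1/2$ at the price of a larger additive polynomial in $n/\epsilon$.

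## 1 Introduction

Learning a distance metric is a standard application of semidefinite programming (SDP) [1, 2]. The input consists of $m$ pairs of points in $\mathbb R^n$, each labeled similar or dissimilar. The goal is a matrix $A\succeq0$ for which the squared distance $(x-x')^\top A(x-x')$ is small on every similar pair and large on every dissimilar one. Garber and Hazan [3] showed that this can be done without reading the whole input. Their algorithm takes time $\tilde O(m/\epsilon^4+n/\epsilon^{6.5})$ when the points have bounded Euclidean norm and $A$ has Frobenius norm at most one.

The Frobenius bound is a strong assumption. Deleting the eigenvalues below $\epsilon$ changes each squared distance by $O(\epsilon)$ and leaves rank at most $\epsilon^{-2}$. Even the Euclidean metric, once scaled into the Frobenius ball, gives all pairs squared distance $O(1/\sqrt n)$. To learn a metric of full rank one has to replace $\epsilon$ by $\epsilon/\sqrt n$, and then even a cost of $m/\epsilon^2$ exceeds the input size.

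We show that low rank is not needed. We assume that the features lie in $[0,1]$, and we fix the scale of a metric by the diameter it gives to the feature cube. Our results are the following.

- A metric with margin within $\epsilon$ of the optimum can be found by reading $\tilde O(\sqrt n/\epsilon)$ features of every pair and all features of $\tilde O(n/\epsilon^2)$ pairs (Theorem 5.1).
- For two classes of metrics the running time is $\tilde O((mn^{0.686}+n^{2.372})\,\mathrm{poly}(1/\epsilon))$. One is the operator norm ball. The other contains $2/\pi$ times every matrix of diameter at most one. For fixed $\epsilon$ the time is sublinear when $n^{1.38}\le m\le 2^{n^{o(1)}}$. For any fixed $\zeta>0$ it can also be made $\tilde O(mn^{1/2+\zeta}+\mathrm{poly}(n))$.
- For $m\ge n\gg\log m$ and $\epsilon$ below a constant, every algorithm that outputs such a metric reads $\tilde\Omega(\min\{mn,\ m\sqrt n/\epsilon+n^2/\epsilon^2\})$ entries (Theorem 5.2). The number of entries needed is therefore determined in all three parameters.
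- If the scale is fixed by the diameter of the data, or if the features are bounded only in Euclidean norm and the metric in operator norm, then $\Omega(mn)$ entries are needed for $m\ge n$ (Proposition 5.3).

The algorithm applies more generally to SDPs over these classes whose constraints are bilinear forms in vectors with bounded entries.

### 1.1 Related Work

Sublinear primal-dual methods originate with Grigoriadis and Khachiyan [4] and Clarkson, Hazan and Woodruff [5], and were brought to SDP in [3, 6]. Later solvers use rank-one sketches [7], sampling access to low-rank inputs [8], or row sparsity [9]. The last of these dispenses with Frobenius bounds on the constraints but still pays for the trace of the solution. When rescaled to our problem, all of these bounds are at least $mn$. We know of no earlier sublinear algorithm for it.

That one fixed bounded quadratic form can be estimated from about $\sqrt n/\epsilon$ coordinates is known from the classical simulation of quantum query algorithms [10, 11, 12]. The connection with Grothendieck's inequality appears in [11]. We need a version in which a single growing sample serves an entire optimization run. The correlated Gaussians in our lower bound are those of the Forrelation problem of Aaronson and Ambainis [10], and Lemma 6.3 is a many-vector form of their indistinguishability bound. For the operator norm ball, the quantity $n/\epsilon^2$ appears as a fat-shattering dimension in [13]. Rejection sampling from approximate multiplicative weights was used for quantum game solvers in [14]. Our regularizer comes from Littlewood's $4/3$ inequality [15].

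## 2 Preliminaries

We write $\|X\|_p$ for the entrywise $\ell_p$ norm of a matrix, $\|X\|_{op}$ for its operator norm, and $C\circ X=\sum_{j,k}C_{jk}X_{jk}$. The probability simplex is $\Delta_n$, and $\mathrm{clip}(z)=\min\{1,\max\{-1,z\}\}$. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $m,n,\epsilon^{-1}$.

A query reads one input entry, and time counts operations on real numbers. Two $n\times n$ matrices can be multiplied in time $O(n^\omega)$ with $\omega=2.372$ [16]. As is customary, we treat a symmetric eigendecomposition as exact and charge $\tilde O(n^\omega)$ for it [17].

A vector $d\ge0$ *dominates* a symmetric matrix $X$ if $-D\preceq X\preceq D$, where $D=\mathrm{diag}(d)$. If $d_j=0$ then row $j$ of $X$ vanishes, and we omit $j$ from all sums. We use three classes of matrices:

$$
\begin{aligned}
\mathcal B&=\{X\mid 0\preceq X\preceq I/n\},\\
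\mathcal K&=\{X\succeq0\mid X\text{ is dominated by some }d\in\Delta_n\},\\
\mathcal M&=\{X\succeq0\mid v^\top Xv\le1\text{ for all }v\in[-1,1]^n\}.
\end{aligned}
$$

Every nonzero $X\succeq0$ has a positive multiple in $\mathcal M$, so this class only fixes the scale. Nesterov's theorem [18] states that for $X\succeq0$,

$$\max\{X\circ Y\mid Y\succeq0,\ Y_{jj}=1\ \forall j\}\le\tfrac\pi2\max_{v\in\{\pm1\}^n}v^\top Xv .$$

By duality the left side equals $\min\{\sum_jd_j\mid X\preceq D\}$. Hence

$$\mathcal B\subseteq\mathcal K\subseteq\mathcal M\subseteq\tfrac\pi2\mathcal K.\tag{1}$$

**Lemma 2.1.** *Let $d$ dominate $X$, with $\sum_jd_j\le1$, and let $u,w\in[-1,1]^n$. Then each of the following is at most one:*

$$|u^\top Xw|,\qquad\sum_j\frac{(Xw)_j^2}{d_j},\qquad\sum_{j,k}\frac{X_{jk}^2}{\sqrt{d_jd_k}},\qquad\|X\|_{4/3}.$$

*Proof.* Write $X=D^{1/2}BD^{1/2}$ with $\|B\|_{op}\le1$. The first two bounds hold because $D^{1/2}u$ and $D^{1/2}w$ have length at most one. The rows of $B$ have length at most one, so the third quantity is at most $\sum_{j,k}B_{jk}^2(d_j+d_k)/2\le1$. Finally, by Hölder's inequality,

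$$\sum_{j,k}|X_{jk}|^{4/3}\le\Big(\sum_{j,k}\frac{X_{jk}^2}{\sqrt{d_jd_k}}\Big)^{2/3}\Big(\sum_{j,k}d_jd_k\Big)^{1/3}\le1.\qquad\square$$

Let $\mathcal P\subseteq\mathcal K$ be nonempty, compact and convex, and let $u_i,w_i\in[-1,1]^n$ for $i\in[m]$. We consider the *factored SDP*

$$\max_{X\in\mathcal P}\min_{i\in[m]}A_i\circ X,\qquad A_i=\tfrac12(u_iw_i^\top+w_iu_i^\top).\tag{2}$$

Its optimum is denoted $\sigma$. An $\epsilon$-approximation is a matrix in $\mathcal P$ of value at least $\sigma-\epsilon$.

For symmetric $C$, let $h(C)$ be the maximum of $C\circ X$ over all $X$ dominated by a vector in $\Delta_n$. This is a norm, and Lemma 2.1 gives $h(A_i)\le1$ and $h(C)\le\|C\|_4$. An *oracle* for $\mathcal P$ is a deterministic procedure that receives $\delta\in(0,1)$ and $C$ with $h(C)\le1$. It returns $X\in\mathcal P$ maximizing $C\circ X$ up to an additive $\delta$, together with a dominating vector in $\Delta_n$. An oracle makes no queries, and one always exists if time is not counted.

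**Learning distance pseudo-metrics.** We are given $x_i,x_i'\in[0,1]^n$ and labels $y_i\in\{\pm1\}$ for $i\in[m]$, where $y_i=1$ means similar and both labels occur. With $v_i=x_i-x_i'$, define

$$\mathrm{mar}(A)=\min_{i:\,y_i=-1}v_i^\top Av_i-\max_{i:\,y_i=1}v_i^\top Av_i,\qquad\sigma(\mathcal P)=\max_{A\in\mathcal P}\mathrm{mar}(A).\tag{3}$$

The margin is a worst case over the pairs, so sampling pairs uniformly does not suffice.

## 3 Algorithm for Factored SDP

The algorithm plays a repeated game, as in [3, 5]. The dual player holds multiplicative weights over the constraints. The primal player sees $n$ constraints drawn from these weights (lines 6-7), and answers with a regularized best response to everything seen so far (line 8). The regularizer and the objective of iteration $t$ are

$$R(X)=\sum_{j,k}|X_{jk}|^{4/3},\qquad\Phi_t(X)=\frac1{\sqrt T}\sum_{\tau\le t}\hat G_\tau\circ X-R(X).$$

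The difficulty is to maintain the weights. Sampling fresh features in every iteration would cost about $\sqrt n/\epsilon^2$ queries per constraint. Reusing features is a problem too, since the iterates could adapt to them. We therefore use the estimated weights only as a proposal distribution. A proposed constraint is read in full and accepted with a probability that cancels the estimation error. As long as the estimates are accurate up to a constant, the accepted constraints have exactly the right law, and the iterates learn nothing about which features were sampled.

**Algorithm 1** FactoredSDP

1. Input: $\epsilon\in(0,1]$ and $u_i,w_i\in[-1,1]^n$ for $i\in[m]$.
2. Let $T\leftarrow\lceil160^2\epsilon^{-2}\ln2m\rceil$, $\eta\leftarrow\sqrt{\ln(2m)/T}$, $\alpha\leftarrow1/(4\eta T)$, $S\leftarrow0_{n\times n}$, $d\leftarrow0_n$.
3. Draw $L$ independent seeds, where $L$ is the least odd integer above $6\ln(100mT)$.
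4. **for** $t=1$ to $T$ **do**
5. &emsp; If $\lfloor1/\eta\rfloor$ divides $t-1$, then for all $i$ let $z_i$ be $\eta T$ times the median over the seeds of Estimate$(u_i,w_i,S/T,d)$.
6. &emsp; Until $n$ draws have been accepted: draw $i$ with probability proportional to $e^{-z_i}$, read $u_i,w_i$, and accept with probability $\min\{1,\exp(z_i-\eta A_i\circ S-2)\}$.
7. &emsp; Let $\hat G_t$ be the average of $A_i$ over the accepted draws.
8. &emsp; Find $X_t\in\mathcal P$ with $\Phi_t(X_t)\ge\max_{\mathcal P}\Phi_t-1/T$, and $d_t\in\Delta_n$ dominating it.
9. &emsp; $S\leftarrow S+X_t$, $d\leftarrow d+d_t/T$.
10. **end for**
11. **return** $\bar X=S/T$

A *seed* consists of independent uniform variables $U_j,U_j'\in[0,1]$ for $j\in[n]$. Put

$$\pi_j=\min\{1,\sqrt{d_j}/\alpha\},\qquad\xi_j=\mathbf 1[U_j<\pi_j]/\pi_j,\qquad\xi'_j=\mathbf 1[U'_j<\pi_j]/\pi_j,$$

and define

$$\mathrm{Estimate}(u,w,X,d)=\sum_{j,k}X_{jk}u_jw_k\xi_j\xi_k'.$$

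The vector $d$ only increases during the run, so the set of features selected by a seed only grows. This set is the same for all constraints, which lets us perform line 5 by fast matrix multiplication.

**Lemma 3.1.** *Fix $u,w,X,d$ as in Lemma 2.1. Over a random seed, Estimate makes at most $2\sqrt n/\alpha$ queries in expectation. The median over $L$ seeds is within $4\alpha$ of $u^\top Xw$ with probability at least $1-e^{-L/6}$.*

*Proof.* By Cauchy-Schwarz, $\sum_j\pi_j\le\sqrt n/\alpha$. Let $V_j=1/\pi_j-1$ be the variance of $\xi_j$. It is zero unless $\sqrt{d_j}<\alpha$, so both $V_j\le\alpha/\sqrt{d_j}$ and $V_j\le\alpha^2/d_j$ hold. The estimate is unbiased, and by Lemma 2.1 its variance is

$$\sum_ju_j^2(Xw)_j^2V_j+\sum_kw_k^2(Xu)_k^2V_k+\sum_{j,k}X_{jk}^2u_j^2w_k^2V_jV_k\le3\alpha^2 .$$

One estimate therefore errs by more than $4\alpha$ with probability at most $3/16$. By Hoeffding's inequality the median does so with probability at most $e^{-2L(5/16)^2}\le e^{-L/6}$. $\square$

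## 4 Analysis

We start with the standard regret bound for exponential weights [19, Theorem 2.2].

**Lemma 4.1.** *For any $q_1,\dots,q_T\in[-1,1]^m$ and $\eta>0$, the distributions $p_t(i)\propto\exp(-\eta\sum_{\tau<t}q_\tau(i))$ satisfy*

$$\sum_tp_t^\top q_t\le\min_i\sum_tq_t(i)+\frac{\ln m}\eta+\frac{\eta T}2 .$$

The next lemma bounds the curvature of the regularizer independently of the dimension.

**Lemma 4.2.** *For $X,Y\in\mathcal K$ and $E=Y-X$,*

$$\tfrac29\|E\|_{4/3}^2\le R(Y)-R(X)-\nabla R(X)\circ E\le2^{2/3}\|E\|_{4/3}^{4/3}.$$

*Moreover $0\le R(X)\le1$ and $\|\nabla R(X)\|_4\le4/3$.*

*Proof.* The last two claims follow from $\|X\|_{4/3}\le1$. Let $Z=X+sE$ for $s\in[0,1]$. The function $s\mapsto R(Z)$ has an absolutely continuous derivative, and for almost all $s$ its second derivative is $\frac49\sum E_{jk}^2|Z_{jk}|^{-2/3}$, summed over the nonzero entries of $E$. By Hölder's inequality,

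$$\|E\|_{4/3}^{4/3}\le\Big(\sum E_{jk}^2|Z_{jk}|^{-2/3}\Big)^{2/3}R(Z)^{1/3}.$$

Since $R(Z)\le1$, the second derivative is at least $\frac49\|E\|_{4/3}^2$, which gives the lower bound. For the upper bound, the derivative of $|x|^{4/3}$ changes by at most $\frac432^{2/3}|a|^{1/3}$ when $x$ changes by $a$. Integrate this in each entry. $\square$

The *ideal run* is Algorithm 1 with line 6 replaced by $n$ independent draws from $p_t(i)\propto\exp(-\eta A_i\circ S)$. Its iterates are independent of the seeds.

**Lemma 4.3.** *In the ideal run, $\mathbb E[\sigma-\min_iA_i\circ\bar X]\le\epsilon/10$.*

*Proof.* Let $\lambda=1/\sqrt T$, $G_t=\sum_ip_t(i)A_i$ and $E_t=\hat G_t-G_t$. Lemma 4.1 with $q_t(i)=A_i\circ X_t$ gives

$$T\min_iA_i\circ\bar X\ge\sum_tG_t\circ X_t-\tfrac32\sqrt{T\ln2m}.\tag{4}$$

By line 8, $\max\Phi_t\le\max\Phi_{t-1}+\lambda\hat G_t\circ X_t+\lambda^2$. Also $\max\Phi_0\le0$, and evaluating at an optimum of (2) shows $\max\Phi_T\ge\lambda T\sigma-1$. Summing over $t$,

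$$\sum_t\hat G_t\circ X_t\ge T\sigma-2\sqrt T.\tag{5}$$

It remains to bound the amount by which $X_t$ overfits its own sample. Condition on the iterations before $t$. Each entry of $E_t$ is an average of $n$ independent centered variables, with variance at most $1$ and absolute value at most $2$. Its fourth moment is thus at most $4/n^2$, and so $\mathbb E\|E_t\|_4^2\le2$.

Let $X_t'$ maximize $\Phi_t(X)-\lambda E_t\circ X$ over $\mathcal P$. This function does not depend on the draws of iteration $t$, so $\mathbb E[E_t\circ X_t']=0$. Put $a=E_t\circ(X_t-X_t')$ and $r=\|X_t-X_t'\|_{4/3}$. The optimality of $X_t'$, Lemma 4.2 and line 8 give $\frac29r^2\le\lambda a+\lambda^2$. Therefore

$$a\le\|E_t\|_4\,r\le\frac{9\lambda}4\|E_t\|_4^2+\frac{r^2}{9\lambda}\le\frac{9\lambda}4\|E_t\|_4^2+\frac a2+\frac\lambda2 .$$

It follows that $\mathbb E[E_t\circ X_t]=\mathbb Ea\le10\lambda$. Combining this with (4) and (5), the expected error is at most

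$$\frac{12+\frac32\sqrt{\ln2m}}{\sqrt T}\le16\sqrt{\frac{\ln 2m}T}\le\frac\epsilon{10}.\qquad\square$$

The following two lemmas implement line 8.

**Lemma 4.4.** *Line 8 can be performed deterministically with $O(T^3\log T)$ oracle calls at accuracy $\delta=1/(6T^{3/2})$, and $O(n^2)$ further time per call.*

*Proof.* We use the Frank-Wolfe method [20], starting from the oracle's answer to $C=0$. At any $X\in\mathcal P$ we have $h(\nabla\Phi_t(X))\le\sqrt T+4/3\le2\sqrt T$. One call therefore yields $Y\in\mathcal P$ maximizing $\nabla\Phi_t(X)\circ Y$ up to $1/(3T)$. Move to $X+\gamma(Y-X)$ with $\gamma=(12T)^{-3}$, and combine the dominating vectors in the same way.

By concavity, Lemma 4.2 and $\|Y-X\|_{4/3}\le2$, an optimality gap $g$ becomes at most

$$(1-\gamma)g+\frac\gamma{3T}+4\gamma^{4/3}=(1-\gamma)g+\frac{2\gamma}{3T}.$$

The initial gap is at most $2\sqrt T+1$, so $O(\gamma^{-1}\log T)$ steps suffice. $\square$

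**Lemma 4.5.** *The sets $\mathcal B$ and $\mathcal K$ have oracles that run in time $\tilde O(n^\omega\delta^{-4})$.*

*Proof.* For $\mathcal B$, return $1/n$ times the projector onto the positive eigenspace of $C$.

For $\mathcal K$, consider a positive $d\in\Delta_n$. Let $P$ project onto the positive eigenspace of $C'=D^{1/2}CD^{1/2}$, and put

$$X=D^{1/2}PD^{1/2},\qquad Y=D^{-1/2}PC'D^{-1/2},\qquad g_j=\min\{Y_{jj},\Lambda\},\qquad\Lambda=2/\delta .$$

Then $0\preceq X\preceq D$, $Y\succeq0$, $Y\succeq C$, and $C\circ X=\sum_jd_jY_{jj}\ge d^\top g$. We claim that every $X^*\in\mathcal K$, dominated by $d^*\in\Delta_n$, satisfies

$$C\circ X^*\le g^\top d^*+1/\Lambda.\tag{6}$$

Let $Q$ be the coordinate projector onto $J=\{j\mid Y_{jj}>\Lambda\}$, and let $\Pi=I-Q$ and $W=I-Q/2$. First,

$$C\circ\Pi X^*\Pi\le Y\circ\Pi X^*\Pi\le Y\circ\Pi D^*=\sum_{j\notin J}d_j^*g_j .$$

The remainder is $E=X^*-\Pi X^*\Pi=QX^*W+WX^*Q$. Since $X^*\succeq0$,

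$$\pm E\preceq\Lambda QX^*Q+WX^*W/\Lambda\preceq\Lambda QD^*+D^*/\Lambda .$$

The right side is diagonal and $h(C)\le1$, so $C\circ E\le\sum_{j\in J}d_j^*g_j+1/\Lambda$. This proves (6).

Now update $d$ by exponential weights with losses $-g/\Lambda$. By Lemma 4.1, after $O(\delta^{-4}\log 2n)$ rounds the average of $d^\top g$ is at least the average of $g^\top d^*$ minus $\delta/2$. By (6), the best $X$ encountered has $C\circ X\ge C\circ X^*-\delta$. $\square$

Let $\mathrm{MM}(m,s)$ denote the time to multiply an $m\times s$ matrix by an $s\times s$ matrix.

**Theorem 4.6** (Main Theorem). *With probability at least $2/3$, FactoredSDP returns an $\epsilon$-approximation to (2) after*

$$\tilde O\Big(\frac{m\sqrt n}\epsilon+\frac{n^2}{\epsilon^2}\Big)$$

*queries. If $\mathcal P$ has an oracle running in time $\tilde O(n^\omega\mathrm{poly}(1/\delta))$, the running time is $\tilde O(\epsilon^{-1}\mathrm{MM}(m,s)+n^\omega\mathrm{poly}(1/\epsilon))$, where $s=\tilde O(\sqrt n/\epsilon)$.*

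*Proof.* Call a recomputation in line 5 *accurate* if $|z_i-\eta A_i\circ S|\le1$ for all $i$. This property is determined by the seeds and the draws accepted so far. In the ideal run $S$ and $d$ are independent of the seeds, and $d$ dominates $S/T$. By Lemma 3.1, all recomputations in the ideal run are accurate except with probability $mTe^{-L/6}\le0.01$.

Each iteration changes $\eta A_i\circ S$ by at most $\eta$. After an accurate recomputation we thus have $|z_i-\eta A_i\circ S|\le2$ until the next one. During this period the acceptance probability in line 6 equals $\exp(z_i-\eta A_i\circ S-2)\ge e^{-4}$. The accepted draws are then independent with law exactly $p_t$, conditionally on the seeds and the past. We can therefore couple the real and ideal runs, with common seeds, so that they agree up to the first inaccurate recomputation.

We now apply Markov's inequality three times.

- The error of the ideal run is nonnegative, so by Lemma 4.3 it exceeds $\epsilon$ with probability at most $0.1$.
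- Every feature selected in line 5 is also selected by the final value of $d$. In the ideal run, the number of these features exceeds $s=200L\sqrt n/\alpha=\tilde O(\sqrt n/\epsilon)$ with probability at most $0.01$.
- Perform line 6 in batches of $n$ proposals, discarding any surplus. The expected number of batches before the first inaccurate recomputation is at most $(e^4+1)T$. It exceeds $100$ times this value with probability at most $0.01$.

Stop the algorithm if either budget is exceeded. It then succeeds with probability at least $0.87$ and makes $O(ms+n^2T)$ queries.

There are $O(\eta T)=\tilde O(1/\epsilon)$ recomputations. For each seed, a recomputation multiplies the selected columns of the data by a submatrix of $S$ and takes $m$ inner products, in time $O(\mathrm{MM}(m,s))$. A proposal is drawn in time $O(\log m)$ from prefix sums. A batch of values $A_i\circ S$, and the matrix $\hat G_t$, each take time $O(n^\omega)$. Lemma 4.4 accounts for line 8. $\square$

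## 5 Application to Learning Pseudo-Metrics

**Theorem 5.1.** *Let the features lie in $[0,1]$, let $\epsilon\in(0,1]$, and let $\mathcal P\in\{\mathcal B,\mathcal K,\mathcal M\}$. With probability at least $2/3$, one can find $A\in\mathcal P$ with $\mathrm{mar}(A)\ge\sigma(\mathcal P)-\epsilon$ using $\tilde O(m\sqrt n/\epsilon+n^2/\epsilon^2)$ queries. For $\mathcal B$ and $\mathcal K$ the running time can be bounded by either of*

$$\tilde O\Big(\frac{mn^{(\omega-1)/2}}{\epsilon^{\omega}}+n^\omega\mathrm{poly}(1/\epsilon)\Big),\qquad\tilde O\Big(\frac{mn^{1/2+\zeta}}{\epsilon^{2+2\zeta}}+\mathrm{poly}(n/\epsilon)\Big),$$

*where $\zeta>0$ is any constant and the degree of the last polynomial depends on $\zeta$. The output for $\mathcal K$ lies in $\mathcal M$ and has margin at least $\frac2\pi\sigma(\mathcal M)-\epsilon$.*

*Proof.* Suppose first that $\mathcal P\subseteq\mathcal K$. As in [3], we append a coordinate for the threshold. Apply Theorem 4.6 in dimension $n+1$ with

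$$\mathcal P'=\Big\{\tfrac12\begin{pmatrix}A&0\\0&b\end{pmatrix}\ \Big|\ A\in\mathcal P,\ b\in[0,1]\Big\},\qquad u_i=y_i\begin{pmatrix}-v_i\\1\end{pmatrix},\qquad w_i=\begin{pmatrix}v_i\\1\end{pmatrix}.$$

If $d$ dominates $A$ then $(d/2,1/2)$ dominates the extended matrix. An oracle for $\mathcal P'$ treats the two blocks separately. Constraint $i$ has value $\frac12y_i(b-v_i^\top Av_i)$. For fixed $A$, the minimum over $i$ is at most $\mathrm{mar}(A)/4$, with equality when $b$ is midway between the two terms of (3). Accuracy $\epsilon/4$ therefore suffices.

For $\mathcal M$, apply this to $\frac2\pi\mathcal M\subseteq\mathcal K$ and rescale. The last claim of the theorem follows from (1).

For the running times, use Lemma 4.5. Cutting the data into square blocks gives $\mathrm{MM}(m,s)=O(ms^{\omega-1}+s^\omega)$, which yields the first bound. Lotti and Romani [21] proved that for every $\zeta>0$ there is a $k$ with $\mathrm{MM}(s^k,s)=O(s^{k+1+2\zeta})$. Blocks of $s^k$ rows yield the second bound. $\square$

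The polynomial in $1/\epsilon$ that comes from Lemmas 4.4 and 4.5 has high degree. For $\mathcal B$ it can be avoided. Lemma 4.3 uses only $0\le R\le1$ and the lower bound in Lemma 4.2. Both hold on $\mathcal P'$ for the regularizer $\frac12(n\|A\|_2^2+b^2)$, because $\|E\|_{4/3}\le\sqrt n\|E\|_2$ for $n\times n$ matrices. Line 8 then amounts to clipping the eigenvalues of one matrix, and the term $n^\omega\mathrm{poly}(1/\epsilon)$ becomes $n^\omega/\epsilon^2$.

The number of queries cannot be improved beyond logarithmic factors.

**Theorem 5.2.** *There is a constant $c_0$ for which the following holds. Let $m\ge n\ge2$ and $c_0\sqrt{\ln m/n}\le\epsilon\le1/c_0$. Suppose that on every input with features in $[0,1]$, an algorithm returns with probability at least $2/3$ a matrix $A\in\mathcal M$ with $\mathrm{mar}(A)\ge\sigma(\mathcal B)-\epsilon$. Then its worst-case number of queries is*

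$$\Omega\Big(\min\Big\{mn,\ \frac{m\sqrt n}{\epsilon\sqrt{\log n}}+\frac{n^2}{\epsilon^2}\Big\}\Big).$$

The algorithm here may answer in the largest class while competing only with the smallest, so the bound applies to all three classes. At the lower end of the range of $\epsilon$ the bound is $\tilde\Omega(mn)$, and this persists for all smaller $\epsilon$. The proof is in Section 6. Before giving it, we show that two other natural normalizations allow no sublinear algorithm.

**Proposition 5.3.** *Let $m\ge n$ with $n$ even, and assume $\|v_i\|_2\le1$ for all $i$. Maximizing the margin up to $1/5$ with probability $2/3$ requires $mn/12$ queries, both over $\{0\preceq A\preceq I\}$ and over $\{A\succeq0\mid v_i^\top Av_i\le1\ \forall i\}$.*

*Proof.* Let the dissimilar differences be $f_j=(e_{2j-1}+e_{2j})/\sqrt2$ for $j\le n/2$. Let all similar differences be zero, except a uniformly random one that equals $e_k$ for a uniformly random $k$. Both classes contain a matrix of margin $1/\sqrt2$. On the block $j$ containing $k$ it is the projector onto the positive eigenvector of $f_jf_j^\top-e_ke_k^\top$, and elsewhere it is the identity. The output must therefore have margin above $1/2$.

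A deterministic algorithm making $Q$ queries finds the hidden entry with probability at most $2Q/(mn)$. Otherwise it returns a fixed matrix $A$. If $A$ is feasible, its margins for $k=2j-1$ and $k=2j$ sum to at most

$$2f_j^\top Af_j-A_{2j-1,2j-1}-A_{2j,2j}\le f_j^\top Af_j\le1 .$$

So $A$ succeeds for at most half of the values of $k$, and $2/3\le1/2+2Q/(mn)$. $\square$

## 6 Lower Bound

We use standard concentration and entropy inequalities, which can be found in [22]. Throughout, $c_0$ is sufficiently large, which also makes $n$ large. Let $N$ be the power of two with $n/4<N\le n/2$. The assumption on $\epsilon$ gives

$$10m\exp(-\epsilon^2N/8)\le0.01.\tag{7}$$

Let $H$ be the symmetric orthogonal $N\times N$ Hadamard matrix, whose entries are $\pm1/\sqrt N$.

Every $v\in[-1,1]^n$ is the difference of its positive and negative parts, so we specify only the differences. Given $a_i,z_i\in[-1,1]^N$ for $i\in[M]$, where $M\le m/2$, the *mirrored instance* has dissimilar differences $(a_i,z_i,0)$ and similar differences $(a_i,-z_i,0)$. One pair is repeated to bring the total to $m$. The inputs below are random, so we may fix the algorithm's coins. We may also assume that it never repeats a query and always answers in $\mathcal M$. Let $Q$ bound its number of queries.

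**Lemma 6.1.** *In a mirrored instance the following hold.*

*(i) Suppose that $\|B\|_{op}\le1$, that $a_i^\top Bz_i\ge\rho$ for all $i$, and that the numbers $\|a_i\|_2^2+\|z_i\|_2^2$ differ by at most $2\rho$. Then $\sigma(\mathcal B)\ge\rho/(4N)$.*

*(ii) Let $W$ be the block of $A\in\mathcal M$ with rows $1,\dots,N$ and columns $N+1,\dots,2N$. Then $a_i^\top Wz_i\ge\mathrm{mar}(A)/4$ for all $i$. Also $\|W\|_{4/3}\le2$, and $|a^\top Wz|\le1/4$ for all $a,z\in[-1,1]^N$.*

*Proof.* For (i), take $A=\frac1{2n}\left(\begin{smallmatrix}I&B\\B^\top&I\end{smallmatrix}\right)$, padded with zeros. It lies in $\mathcal B$ and gives the squared distances $(\|a_i\|_2^2+\|z_i\|_2^2)/(2n)\pm a_i^\top Bz_i/n$. Its margin is at least $\rho/n$.

For (ii), the values of the quadratic form at $(a,z,0)$ and $(a,-z,0)$ lie in $[0,1]$ and differ by $4a^\top Wz$. The norm bound follows from (1) and Lemma 2.1. $\square$

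The first instance forces the algorithm to read many pairs almost in full.

**Lemma 6.2.** *Under the assumptions of Theorem 5.2, $Q=\Omega(\min\{mn,n^2/\epsilon^2\})$.*

*Proof.* There is an absolute constant $c_1\ge1$ such that an $N\times N$ matrix whose entries are independent sums of $k$ random signs has operator norm at most $c_1\sqrt{kN}$, except with probability $2e^{-N}$ [23, Theorem 4.4.5]. Put

$$k=\big\lfloor\min\{m/(2N),\ (16c_1\epsilon)^{-2}\}\big\rfloor\ge1,\qquad M=kN,\qquad\tau=\frac1{16c_1\sqrt k}\ge\epsilon .$$

Index the mirrored instance by $(j,l)\in[N]\times[k]$. The first vector is $a_j$, the $j$th row of $\sqrt NH$. The second vectors $z_{jl}$ are independent and uniform in $\{\pm1\}^N$.

Let $Z$ have rows $Z_j=\sum_lz_{jl}$, and let $B=HZ/(c_1\sqrt{kN})$. Then $a_j^\top Bz_{jl}=Z_j^\top z_{jl}/(c_1\sqrt k)$. The number $Z_j^\top z_{jl}$ is $N$ plus a sum of $(k-1)N$ independent signs, so it is below $N/2$ with probability at most $e^{-N/(8k)}\le e^{-\epsilon^2N/8}$. By (7) and Lemma 6.1(i), $\sigma(\mathcal B)\ge2\tau$ with probability at least $0.99$. With probability at least $0.65$ the output thus has margin at least $\tau$, and

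$$\sum_{j,l}a_j^\top Wz_{jl}\ge\frac{M\tau}4=\frac{N\sqrt k}{64c_1}.\tag{8}$$

Let $\hat z_{jl}$ be $z_{jl}$ with its unread entries set to zero. Given the transcript, the unread entries contribute to (8) a sum of $M$ independent centered terms bounded by $1/4$. By Chebyshev's inequality this sum is at most $2\sqrt M$ with probability at least $0.98$.

The read entries contribute $W\circ\Gamma\le2\|\Gamma\|_4$, where $\Gamma=\sum_{j,l}a_j\hat z_{jl}^\top$. Let $Q_c\le M$ be the number of queries to coordinate $c$ of the vectors $z_{jl}$. Each entry in column $c$ of $\Gamma$ is a martingale that moves by $\pm1$ at exactly these queries. Burkholder's inequality [24] bounds the fourth moment of a martingale by a constant times the second moment of its quadratic variation. Hence

$$\mathbb E\|\Gamma\|_4^4=O\Big(N\sum_c\mathbb EQ_c^2\Big)=O(NMQ).$$

By Markov's inequality, $\|\Gamma\|_4=O((N^2kQ)^{1/4})$ with probability at least $0.95$. All three events hold together with positive probability, so

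$$\frac{N\sqrt k}{64c_1}\le2\sqrt{kN}+O\big((N^2kQ)^{1/4}\big).$$

As $N$ is large, $Q=\Omega(N^2k)$. $\square$

The second instance hides one exceptional pair among many ordinary ones. Let $M=\lfloor m/2\rfloor$ and $\theta=100\epsilon\le1/2$. Let $\nu_\theta$ be the centered Gaussian law on $\mathbb R^{2N}$ with covariance

$$\Sigma=\begin{pmatrix}I&\theta H\\\theta H&I\end{pmatrix},\qquad\tfrac12I\preceq\Sigma\preceq2I,$$

and let $\nu_0$ be the standard Gaussian law. From $g_i\in\mathbb R^{2N}$ we form $(a_i,z_i)=\sin(g_i)$, entrywise. We let the algorithm query the $g_i$ themselves, which can only help it.

Put $q=\lfloor\kappa\epsilon^{-1}\sqrt{N/\ln N}\rfloor$ for a small absolute constant $\kappa$, so that $1\le q\le N$. A query is *early* if it is among the first $q$ queries to its vector. For $I\subseteq[M]$ define an experiment $P^I$ as follows.

- An early query to $g_i$ with $i\in I$ is answered by a fresh standard normal.
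- Any other query to a vector $g_i$ is answered from $\nu_\theta$, conditioned on the previous answers for that vector.
- At the end, for every $i$, a vector $g_i'$ is formed from the early answers for $g_i$, with fresh standard normals in all other coordinates.

In $P^\emptyset$ the algorithm sees independent samples of $\nu_\theta$. In $P^{[M]}$ every coordinate of every $g_i'$ is filled by a fresh standard normal, so the $g_i'$ are independent samples of $\nu_0$.

**Lemma 6.3.** *If $\kappa$ is small enough, then $\mathrm{KL}(P^\emptyset\,\|\,P^I)\le10^{-4}|I|$ for every $I$.*

*Proof.* By the chain rule, only early queries to vectors in $I$ contribute. Work under $P^\emptyset$. If a set $J$ of fewer than $q$ coordinates of $g_i$ has been read, then an unread coordinate $j$ has conditional law $N(\mu,1-r)$, where

$$r=\Sigma_{jJ}\Sigma_{JJ}^{-1}\Sigma_{Jj}\le r_0:=2\theta^2q/N\le1/2 .$$

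Its divergence from $N(0,1)$ is $\frac12(\mu^2-r-\ln(1-r))\le\mu^2+r_0$.

Fix $i$ and $k\le q$. For each $j$, follow the conditional mean of $g_i(j)$. Stop just before this coordinate is read or the $k$th query to $g_i$ is answered, whichever comes first, or when the run ends. This is a martingale with conditionally Gaussian increments. Their conditional variances add up to the decrease in the conditional variance of $g_i(j)$, which is at most $r_0$. Its final value $\mu_j$ thus satisfies $\mathbb Ee^{s\mu_j}\le e^{s^2r_0/2}$ for all real $s$, and so $\mathbb E\max_j\mu_j^2=O(r_0\ln N)$.

The conditional mean of the $k$th answer is one of the $\mu_j$. Each $i\in I$ therefore contributes $O(qr_0\ln N)=O(\kappa^2)$. $\square$

**Lemma 6.4.** *Under the assumptions of Theorem 5.2, if $m\ge10^7n/\epsilon^2$ then $Q>Mq/100$.*

*Proof.* Choose $\ell\in[M]$ uniformly. Draw $g_\ell$ from $\nu_0$ and all other $g_i$ from $\nu_\theta$, independently.

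We first show that a good metric exists. Standard normals with correlation $\rho$ satisfy $\mathbb E[\sin g\sin g']=e^{-1}\sinh\rho$. Hence for $i\ne\ell$,

$$\mathbb E[a_i^\top Hz_i]=e^{-1}\sum_{j,k}H_{jk}\sinh(\theta H_{jk})\ge\theta N/e\ge36\epsilon N .$$

The quantities $a_\ell^\top Hz_\ell$ and $a_i^\top a_\ell$, for $i\neq\ell$, have mean zero. All of $\|a_i\|_2^2$ and $\|z_i\|_2^2$ have the same mean $(1-e^{-2})N/2>0.43N$. Each of these at most $4M$ quantities is a $\sqrt{2N}$-Lipschitz function of a Gaussian vector with covariance at most $2I$. By Gaussian concentration and (7), with probability at least $0.99$ all are within $\epsilon N$ of their means.

On this event take $B=\frac12H+\frac1{2N}a_\ell z_\ell^\top$, which has $\|B\|_{op}\le1$. For $i\ne\ell$ we get $a_i^\top Bz_i\ge17\epsilon N$, while $a_\ell^\top Bz_\ell\ge0.08N-\epsilon N/2\ge8\epsilon N$. Lemma 6.1(i) gives $\sigma(\mathcal B)\ge2\epsilon$. By Lemma 6.1(ii), a correct algorithm has

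$$\Pr[a_\ell^\top Wz_\ell\ge\epsilon/4]\ge0.65.\tag{9}$$

Suppose now that $Q\le Mq/100$. Write $(a_i',z_i')=\sin(g_i')$. Let $E_i$ be the event $a_i'^\top Wz_i'\ge\epsilon/4$, and let $F_i$ be the event that $g_i$ receives more than $q$ queries. Outside $F_\ell$, the joint law of the transcript and $g_\ell$ equals that of the transcript and $g_\ell'$ under $P^{\{\ell\}}$. By Lemma 6.3 and Pinsker's inequality, the probability in (9) is at most

$$\frac1M\sum_iP^{\{i\}}(E_i\cup F_i)\le\frac1M\sum_iP^\emptyset(E_i)+\frac Q{Mq}+0.01\le\frac12+\frac12\mathbb E_{P^\emptyset}\Psi+0.02,\tag{10}$$

where

$$\Psi=\sup_{\|V\|_{4/3}\le2}\ \frac1M\sum_i\mathrm{clip}(4a_i'^\top Vz_i'/\epsilon).$$

Under $P^{[M]}$, multiplying the $z_i'$ by independent random signs $s_i$ preserves the joint law of the vectors. The function clip is odd and $1$-Lipschitz, so the contraction principle for Rademacher sums gives

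$$\mathbb E_{P^{[M]}}\Psi\le\frac8{\epsilon M}\,\mathbb E\Big\|\sum_is_ia_i'z_i'^\top\Big\|_4\le\frac{8(3N^2M^2)^{1/4}}{\epsilon M}\le\frac{11}\epsilon\sqrt{\frac NM}\le0.01 .$$

Changing one $g_i'$ changes $\Psi$ by at most $2/M$. Under $P^{[M]}$ the bounded differences inequality therefore gives $\ln\mathbb Ee^{s(\Psi-\mathbb E\Psi)}\le s^2/(2M)$. By the variational formula for relative entropy and Lemma 6.3,

$$\mathbb E_{P^\emptyset}\Psi\le0.01+\sqrt{2\,\mathrm{KL}(P^\emptyset\,\|\,P^{[M]})/M}<0.03 .$$

Thus (10) is below $0.54$, contradicting (9). $\square$

*Proof of Theorem 5.2.* If $m<10^7n/\epsilon^2$, Lemma 6.2 gives $Q=\Omega(mn)$. Otherwise it gives $Q=\Omega(n^2/\epsilon^2)$, and Lemma 6.4 gives $Q=\Omega(m\sqrt n/(\epsilon\sqrt{\log n}))$. $\square$

## 7 Conclusions

For bounded features, a Mahalanobis metric of unrestricted rank can be learned from about $\sqrt n/\epsilon$ features of each pair together with about $n/\epsilon^2$ complete pairs. In the range of Theorem 5.2 both terms are necessary up to logarithmic factors. For the classes $\mathcal B$ and $\mathcal K$, fixed $\epsilon$ and sufficiently many pairs, the time per pair also has the optimal exponent in $n$, up to an arbitrarily small loss.

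Three questions remain. Our running times use fast matrix multiplication, and we do not know whether sublinear time is possible without it. The dependence of the running time on $\epsilon$ is worse than that of the query bound. Finally, our lower bound concerns producing a metric, and estimating only the optimal margin may be easier.

## References

[1] E. P. Xing, A. Y. Ng, M. I. Jordan, and S. Russell. Distance metric learning, with application to clustering with side-information. In *NIPS*, 2002.

[2] S. Shalev-Shwartz, Y. Singer, and A. Y. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.

[3] D. Garber and E. Hazan. Approximating semidefinite programs in sublinear time. In *NIPS*, 2011.

[4] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18:53–58, 1995.

[5] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59(5), 2012.

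[6] D. Garber and E. Hazan. Sublinear time algorithms for approximate semidefinite programming. *Mathematical Programming*, 158:329–361, 2016.

[7] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

[8] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. In *STOC*, 2020.

[9] F. G. S. L. Brandão, A. M. Dalzell, A. Gilyén, and F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.

[10] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. In *STOC*, 2015.

[11] S. Aaronson, A. Ambainis, J. Iraids, M. Kokainis, and J. Smotrovs. Polynomials, quantum query complexity, and Grothendieck's inequality. In *CCC*, 2016.

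[12] S. Bravyi, D. Gosset, D. Grier, and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963, 2021.

[13] H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Information and Computation*, 16, 2016.

[14] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. In *ICML*, 2023.

[15] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1:164–174, 1930.

[16] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[17] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. In *FOCS*, 2020.

[18] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

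[19] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[20] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[21] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

[22] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.
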